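# A short proof of the convergence theorem for CONESTA

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of all four statements of Theorem 3 of Hadj-Selem et al. [10], the convergence theorem for their continuation method CONESTA. Labels beginning with *SM* refer to their supplementary material. None of their results is assumed.

Section 1 states the problem and explains the simplification. Section 2 defines the algorithms and reviews earlier work. Section 3 contains the proof. Section 4 is an addendum for problems without a ridge penalty, where the gap formula of [10] needs to be corrected.

## 1. Introduction

The function to be minimized over $\mathbb R^P$ is

$$
f(\beta)=\underbrace{\mathcal L(\beta)+\tfrac\lambda2\|\beta\|^2}_{g(\beta)}+\kappa\|\beta\|_1+\gamma s(\beta),
\qquad
s(\beta)=\sum_\phi\|A_\phi\beta\|=\max_{\alpha\in\mathcal K}\langle\alpha,A\beta\rangle .
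$$

Here $\lambda,\kappa,\gamma\ge0$, the loss $\mathcal L$ is convex, and $\nabla g$ is $L$-Lipschitz with $L>0$. The matrix $A\neq0$ stacks the $A_\phi$, and $\mathcal K$ is a product of unit balls. Unmarked norms are Euclidean or spectral. The smoothed objective $f_\mu$ is obtained by replacing $s$ with

$$
s_\mu(\beta)=\max_{\alpha\in\mathcal K}\left\{\langle\alpha,A\beta\rangle-\tfrac\mu2\|\alpha\|^2\right\}.
$$

With $M=\max_{\mathcal K}\frac12\|\alpha\|^2$, the definition gives

$$
f_\mu\le f\le f_\mu+\gamma M\mu. \tag{1.1}
$$

As in [10], $f$ and $f_\mu$ are assumed to have minimizers $\beta^*$ and $\beta^*_\mu$. We write $f^*=f(\beta^*)$.

Three observations replace most of SM 3.

1. The duality gap is the objective minus the minimum of a tangent model. This removes the conjugate calculus and the saddle-point argument of SM 3.1.
2. The smoothing parameter matters only through the quadratic equation it satisfies. This removes both optimizations over $\mu$, the two lemmas of SM 3.3.3, and the computation with radicals that connects them.
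3. Stage costs can be summed backwards from the current stage. The number of stages and the convergence of the iterates are then not needed.

The proof also settles two points left open in SM 3. There, the FISTA rate is applied at $\beta^*$, which need not minimize $f_\mu$. Also, a stage is charged only for reaching its target accuracy, although it runs until the gap *certifies* that accuracy. Lemma 1 below handles both.

## 2. Background

### 2.1. Definitions

#### 2.1.1. Lipschitz continuous gradient

For a differentiable function $q$ on $\mathbb R^P$, let $D_q(x,z)=q(x)-q(z)-\langle\nabla q(z),x-z\rangle$. By [12, Theorem 2.1.5], $q$ is convex with $\Lambda$-Lipschitz gradient if and only if either of the following equivalent conditions holds for all $x,z$:

$$
0\le D_q(x,z)\le\tfrac\Lambda2\|x-z\|^2;
\qquad
D_q(x,z)\ge\tfrac1{2\Lambda}\|\nabla q(x)-\nabla q(z)\|^2. \tag{2.1}
$$

By [13, Theorem 1], $s_\mu$ is convex with gradient $A^\top\alpha^*_\mu(\beta)$, where $\alpha^*_\mu(\beta)$ is the maximizer in its definition, and this gradient is $\|A\|^2/\mu$-Lipschitz. Hence the gradient of $\varphi=g+\gamma s_\mu$ has Lipschitz constant

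$$
L_\mu=L+\gamma\|A\|^2/\mu .
$$

#### 2.1.2. FISTA

Starting from $x_{-1}=x_0$, FISTA computes, for $k\ge1$,

$$
z_k=x_{k-1}+\tfrac{k-2}{k+1}(x_{k-1}-x_{k-2}),
\qquad
x_k=\arg\min_x\left\{\kappa\|x\|_1+\langle\nabla\varphi(z_k),x\rangle+\tfrac{L_\mu}2\|x-z_k\|^2\right\}.
$$

The pseudocode in [10] starts its counter at 2 and omits both its increment and the step size in the proximal map. We read it as the standard scheme above, in which $k$ counts proximal steps, as it does in Eq. SM 2.3.

#### 2.1.3. CONESTA

Call a family of functions $\mathrm{Gap}_\mu$ a *valid gap* if

$$
\mathrm{Gap}_\mu(\beta)\ge\max\{0,\ f_\mu(\beta)-f^*\}. \tag{2.2}
$$

By (1.1), every upper bound on $f_\mu(\beta)-\min f_\mu$ is valid. Define

$$
\mu_{opt}(\varepsilon)=\frac{-\gamma M\|A\|^2+\sqrt{(\gamma M\|A\|^2)^2+ML\|A\|^2\varepsilon}}{ML}.
$$

Fix $\tau\in(0,1)$, a point $\beta^0$ and any $\varepsilon_0>0$. Stage $i\ge0$ of CONESTA (Algorithm 2 of [10] and of [7]) has three steps.

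1. Set $\mu_i=\mu_{opt}(\varepsilon_i)$ and $\delta_i=\varepsilon_i-\gamma M\mu_i$.
2. Run FISTA on $f_{\mu_i}$ from $\beta^i$. Let $\beta^{i+1}$ be the first $x_k$, $k\ge1$, with $\mathrm{Gap}_{\mu_i}(x_k)\le\delta_i$.
3. Set $\varepsilon_{i+1}=\tau\big(\mathrm{Gap}_{\mu_i}(\beta^{i+1})+\gamma M\mu_i\big)$.

The theorem concerns infinite runs, with all $\varepsilon_i>0$. For a valid gap, positivity can fail only if $\gamma=0$ and an exact minimizer has been found.

### 2.2. Earlier analyses

#### 2.2.1. Smoothing and continuation

Statement (iii) is essentially the fixed-smoothing bound of Beck and Teboulle [3], which builds on Nesterov [13]. Like [10], they optimize an error bound over $\mu$ and then solve for the iteration count.

Geometric sums of stage costs are standard in continuation methods [4, 15, 16]. Those analyses use a priori iteration bounds and do not cover CONESTA's gap test. I know of no proof of the full theorem other than the argument in [10].

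#### 2.2.2. FISTA

The telescoping in Lemma 1 is that of Beck and Teboulle [2], in the form used by Chambolle and Dossal [5]. Li, Shi and Yuan [11] obtain an inverse cubic rate for the squared gradient mapping of FISTA, for steps strictly smaller than $1/L_\mu$. Related refined descent inequalities appear in [6]. I claim no novelty for Lemma 1, and prove it because we need the step $1/L_\mu$ and an arbitrary comparison point.

#### 2.2.3. Certificates and growth

The tangent-model form of a Fenchel gap is familiar from conditional gradient methods [1]. Dünner et al. [8] convert primal rates into gap rates, and use a bound on the solution when strong convexity is absent. The fact that uniqueness implies quadratic growth for group penalties is due to Fadili, Nghia and Tran [9, Theorem 5.12]. It is used only in Section 4, where it is proved directly.

## 3. Proofs

### 3.1. The FISTA estimate

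**Lemma 1.** *Fix any $u\in\mathbb R^P$, and put $e_j=f_\mu(x_j)-f_\mu(u)$ and $d_j=\operatorname{dist}(0,\partial f_\mu(x_j))$. For every $k\ge1$,*

$$
(k+1)^2e_k+\sum_{j=1}^{k-1}e_j+\frac1{2L_\mu}\sum_{j=1}^k(j+1)^2d_j^2\le2L_\mu\|x_0-u\|^2. \tag{3.1}
$$

*Proof.* Write $x=x_j$ and $z=z_j$. By the definition of $x_j$, the vector $\xi=L_\mu(z-x)-\nabla\varphi(z)$ is a subgradient of $\kappa\|\cdot\|_1$ at $x$.

The function $q=\frac{L_\mu}2\|\cdot\|^2-\varphi$ inherits the first condition in (2.1) from $\varphi$, so it satisfies the second. Since $\nabla q(z)-\nabla q(x)=\xi+\nabla\varphi(x)\in\partial f_\mu(x)$, this gives

$$
\varphi(x)+\frac{d_j^2}{2L_\mu}\le\varphi(z)+\langle\nabla\varphi(z),x-z\rangle+\frac{L_\mu}2\|x-z\|^2 .
$$

For any $w$, add the inequalities $\varphi(z)+\langle\nabla\varphi(z),w-z\rangle\le\varphi(w)$ and $\kappa\|x\|_1+\langle\xi,w-x\rangle\le\kappa\|w\|_1$. The result is

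$$
f_\mu(x)+\frac{d_j^2}{2L_\mu}\le f_\mu(w)+\frac{L_\mu}2\left(\|z-w\|^2-\|x-w\|^2\right).
$$

Take $w=\frac{(j-1)x_{j-1}+2u}{j+1}$ and set $v_j=\frac{(j+1)x_j-(j-1)x_{j-1}}2$, so that $v_0=x_0$. Then $z-w=\frac2{j+1}(v_{j-1}-u)$ and $x-w=\frac2{j+1}(v_j-u)$. Bounding $f_\mu(w)$ by convexity yields

$$
(j+1)^2\Big(e_j+\frac{d_j^2}{2L_\mu}\Big)\le(j^2-1)e_{j-1}+2L_\mu\left(\|v_{j-1}-u\|^2-\|v_j-u\|^2\right). \tag{3.2}
$$

Sum over $j=1,\dots,k$. ∎

For $u=\beta^*_\mu$, all $e_j$ are nonnegative. Since $2^2+\dots+k^2\ge k^3/3$ for $k\ge2$, the lemma applied to the first $k-1$ steps gives

$$
k^3\min_{1\le j<k}d_j^2\le12L_\mu^2\|x_0-\beta^*_\mu\|^2\qquad(k\ge2). \tag{3.3}
$$

**Remark 1.** The original weights of [2], with $t_1=1$ and $t_j^2-t_j=t_{j-1}^2$, work equally well. Take $w=(1-1/t_j)x_{j-1}+u/t_j$. Then $j+1$ becomes $2t_j\ge j+1$ in (3.1), the sum of the $e_j$ disappears, and all conclusions below still hold.

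### 3.2. The duality gap

Let $\lambda>0$. Let $m_\beta$ be the function obtained from $f_\mu$ by replacing $\mathcal L+\gamma s_\mu$ with its tangent at $\beta$, and set

$$
\mathrm{Gap}_\mu(\beta)=f_\mu(\beta)-\min_u m_\beta(u). \tag{3.4}
$$

This is the gap of [10]. Indeed, for $\mathcal L(\beta)=\frac12\|X\beta-y\|^2$, put $\sigma=X\beta-y$, $\alpha=\alpha^*_\mu(\beta)$ and $\zeta=X^\top\sigma+\gamma A^\top\alpha$. Then

$$
m_\beta(u)=-\tfrac12\|\sigma\|^2-\langle\sigma,y\rangle-\tfrac{\gamma\mu}2\|\alpha\|^2+\Big(\langle\zeta,u\rangle+\tfrac\lambda2\|u\|^2+\kappa\|u\|_1\Big).
$$

Coordinatewise minimization of the bracket gives $-\frac1{2\lambda}\sum_j[\,|\zeta_j|-\kappa\,]_+^2$, which turns (3.4) into Eqs. SM 3.11–3.13.

**Lemma 2.** *The gap (3.4) is valid, and $\mathrm{Gap}_\mu(\beta)\le\|p\|^2/(2\lambda)$ for every $p\in\partial f_\mu(\beta)$.*

*Proof.* Since $m_\beta\le f_\mu$, the gap is at least $f_\mu(\beta)-\min f_\mu$. The model $m_\beta$ is $\lambda$-strongly convex and has the same value and subgradients at $\beta$ as $f_\mu$. Therefore

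$$
m_\beta(u)\ge f_\mu(\beta)+\langle p,u-\beta\rangle+\tfrac\lambda2\|u-\beta\|^2\ge f_\mu(\beta)-\|p\|^2/(2\lambda).\qquad∎
$$

By Lemma 2 and (3.3), FISTA meets any positive tolerance on this gap after finitely many steps.

### 3.3. The smoothing parameter

Put $G=\gamma\sqrt M\,\|A\|$.

**Lemma 3.** *If $\varepsilon>0$, $\mu=\mu_{opt}(\varepsilon)$ and $\delta=\varepsilon-\gamma M\mu$, then*

$$
\gamma M\mu\le\frac\varepsilon2\le\delta,
\qquad
\sqrt{\frac{L_\mu}\delta}\le\frac{2G+\sqrt{L\varepsilon}}\varepsilon .
$$

*Proof.* By definition, $\mu$ is the positive root of $\varepsilon=2\gamma M\mu+LM\mu^2/\|A\|^2$. This gives the first claim. With $\omega=\|A\|/(\mu\sqrt M)$, we have

$$
\varepsilon=\frac{2G}\omega+\frac L{\omega^2},\qquad
\delta=\frac G\omega+\frac L{\omega^2},\qquad
L_\mu=L+G\omega=\omega^2\delta .
$$

The first identity implies $L/\omega\le\sqrt{L\varepsilon}$, so $\varepsilon\omega=2G+L/\omega\le2G+\sqrt{L\varepsilon}$. ∎

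### 3.4. Convergence of CONESTA

**Theorem** (Theorem 3 of [10]). *Let $(\beta^i,\varepsilon_i,\mu_i)_{i\ge0}$ be generated by CONESTA with a valid gap. Then:*

(i) *$\varepsilon_i\to0$.*

(ii) *$f(\beta^i)\to f^*$.*

(iii) *For every $\varepsilon>0$, FISTA with $\mu=\mu_{opt}(\varepsilon)$ satisfies $f(x_k)-f^*<\varepsilon$ whenever*

$$
k>K(x_0,\varepsilon):=\frac{\sqrt{8\|A\|^2M\gamma^2\|x_0-\beta^*\|^2}}{\varepsilon}+\frac{\sqrt{2L\|x_0-\beta^*\|^2}}{\sqrt\varepsilon}.
$$

(iv) *Suppose that $f$ has a unique minimizer, or merely a bounded set of minimizers. There is a constant $C$ such that, for all $\varepsilon>0$ and $i\ge0$,*

$$
k_0+\dots+k_i>C/\varepsilon\quad\Longrightarrow\quad f(\beta^{i+1})-f^*<\varepsilon .
$$

*This holds for each of the following counts of inner iterations:*

- (a) *$k_i=\lfloor K(\beta^i,\varepsilon_i)\rfloor+1$, the number prescribed by (iii), for any $\lambda\ge0$;*
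- (b) *$k_i$ is the number actually executed in stage $i$, for $\lambda>0$ and the gap (3.4).*

Count (a) is the one used in SM 3.3.4. Count (b) includes the steps spent waiting for the certificate. Section 4 extends it to $\lambda=0$.

#### 3.4.1. Proof of statements (i) and (ii)

By (1.1), (2.2) and the stopping test,

$$
0\le f(\beta^{i+1})-f^*\le\mathrm{Gap}_{\mu_i}(\beta^{i+1})+\gamma M\mu_i=\frac{\varepsilon_{i+1}}\tau\le\varepsilon_i. \tag{3.5}
$$

Thus $\varepsilon_i\le\tau^i\varepsilon_0$, and both statements follow. ∎

#### 3.4.2. Proof of statement (iii)

Take $u=\beta^*$ in Lemma 1. By (1.1) and Lemma 3, $e_j\ge f(x_j)-f^*-\gamma M\mu\ge-\delta$ for every $j$. If $f(x_k)-f^*\ge\varepsilon$, then also $e_k\ge\delta$, and (3.1) gives

$$
k^2\delta\le\big((k+1)^2-(k-1)\big)\delta\le2L_\mu\|x_0-\beta^*\|^2 .
$$

By Lemma 3, this forces $k\le K(x_0,\varepsilon)$. ∎

#### 3.4.3. Proof of statement (iv)

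It suffices to show that $k_i\le c/\varepsilon_i$ for a constant $c$. Indeed, (3.5) gives $\varepsilon_i\le\tau^{i-j}\varepsilon_j$ for $j\le i$, and then

$$
\big(f(\beta^{i+1})-f^*\big)\sum_{j=0}^ik_j\le c\sum_{j=0}^i\frac{\varepsilon_i}{\varepsilon_j}\le\frac c{1-\tau}=:C. \tag{3.6}
$$

Put $c_1=\max\{1/\tau,\ (f(\beta^0)-f^*)/\varepsilon_0\}$ and $c_2=2G+\sqrt{L\varepsilon_0}$. Let $r_i$ be the diameter of

$$
S_i=\{\beta: f(\beta)\le f^*+c_1\varepsilon_i\}.
$$

This set contains $\beta^*$, and it contains $\beta^i$ by (3.5) and the choice of $c_1$. It also contains $\beta^*_{\mu_i}$, since (1.1) gives $f(\beta^*_{\mu_i})\le f^*+\gamma M\mu_i$. If a finite convex function has one nonempty bounded sublevel set, then all its sublevel sets are bounded [14, Corollary 8.7.1]. Hence $r_i\le r_0<\infty$.

For count (a), we obtain at once $k_i\le(\varepsilon_0+\sqrt2\,r_0c_2)/\varepsilon_i$.

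For count (b), we may assume $k_i\ge2$, since $1\le\varepsilon_0/\varepsilon_i$. Lemma 3 gives $L_{\mu_i}\le c_2^2/\varepsilon_i$, so (3.3) yields

$$
k_i^3\min_{1\le j<k_i}d_j^2\le12c_2^4\,r_i^2/\varepsilon_i^2. \tag{3.7}
$$

The test fails at each step $1\le j<k_i$, so Lemma 2 gives $d_j^2>2\lambda\delta_i\ge\lambda\varepsilon_i$. Therefore $(k_i\varepsilon_i)^3\le12c_2^4r_0^2/\lambda$. ∎

**Remark 2.** For $\lambda>0$, strong convexity gives $r_i^2\le8c_1\varepsilon_i/\lambda$. Using this in (3.7) yields $k_i=O(\varepsilon_i^{-2/3})$. Summing as in (3.6), with ratio $\tau^{2/3}$, shows that (iv)(b) holds with $C/\varepsilon^{2/3}$ in place of $C/\varepsilon$.

## 4. The stopping test without a ridge penalty

For $\lambda=0$, statements (i)–(iii) and (iv)(a) have been proved for every valid gap. This section supplies such a gap and bounds the number of executed iterations.

### 4.1. The formula of SM 3.1 is not a valid gap

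Take $X=(1\ \ 2)$, $y=20$, $A=(-1\ \ 1)$, $\kappa=8$, $\gamma=1$, $\beta=(0,6)^\top$ and $0<\mu\le6$. In the notation of SM 3.1.2, $\boldsymbol s=(-1,1)^\top$, $\boldsymbol k=(-8,-8)^\top$ and $\sigma=-5$. Equation SM 3.14 evaluates to

$$
\big(86-\tfrac\mu2\big)+\big(\tfrac{25}2-100\big)+\tfrac\mu2=-\tfrac32 .
$$

A negative number cannot bound the error, so this formula must be replaced.

### 4.2. A replacement

Fix $\rho\ge\|\beta^*\|$. For least squares with $\kappa>0$, one may take $\rho=\|y\|^2/(2\kappa)$, because $\kappa\|\beta^*\|_1\le f(0)$. Define

$$
\mathrm{Gap}_\mu(\beta)=(\|\beta\|+\rho)\operatorname{dist}(0,\partial f_\mu(\beta)). \tag{4.1}
$$

The distance can be computed coordinatewise. The gap is valid because, for every $p\in\partial f_\mu(\beta)$,

$$
f_\mu(\beta)-f^*\le f_\mu(\beta)-f_\mu(\beta^*)\le\langle p,\beta-\beta^*\rangle .
$$

Summing (3.2) with $u=\beta^*_\mu$ also shows that $\|v_k-u\|\le\|x_0-u\|$. Since $x_k$ is a convex combination of $x_{k-1}$ and $v_k$, induction gives

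$$
\|x_k-\beta^*_\mu\|\le\|x_0-\beta^*_\mu\|. \tag{4.2}
$$

By (3.3) and (4.2), every stage terminates.

**Proposition.** *Let $\lambda=0$ and $\mathcal L(\beta)=\frac12\|X\beta-y\|^2$, and suppose that $\beta^*$ is unique. With the gap (4.1), statement (iv) holds for the numbers of iterations actually executed.*

*Proof.* We first show that $r_i^2\le c_3\varepsilon_i$ for a constant $c_3$. Write $f(\beta)=\mathcal L(\beta)+\sum_n\|B_n\beta\|$, with the $\ell_1$ terms included in the sum. Choose $r>0$ such that $\|B_nv\|\le\frac12\|B_n\beta^*\|$ whenever $\|v\|=r$ and $B_n\beta^*\ne0$.

For $\|v\|=r$, consider $\theta(t)=f(\beta^*+tv)-f^*$ on $[0,1]$. The loss has a constant second derivative in $t$, and the terms with $B_n\beta^*=0$ are linear. Every other term has the form $\|a+tb\|$, with second derivative

$$
\frac{\|a\|^2\|b\|^2-\langle a,b\rangle^2}{\|a+tb\|^3},
\qquad\text{where }\tfrac12\|a\|\le\|a+tb\|\le\tfrac32\|a\| .
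$$

Thus $\theta''(t\eta)\ge\theta''(\eta)/27$ for $t,\eta\in[0,1]$. Since $\theta'(0^+)\ge0$, Taylor's formula gives

$$
\theta(t)=t\,\theta'(0^+)+t^2\int_0^1(1-\eta)\,\theta''(t\eta)\,d\eta\ \ge\ \frac{t^2\,\theta(1)}{27}.
$$

By uniqueness and compactness, $\theta(1)$ has a positive lower bound independent of $v$. By convexity, $\theta(t)\ge\theta(1)$ for $t\ge1$. Hence $f(\beta)-f^*$ is at least a positive multiple of $\|\beta-\beta^*\|^2$ on the bounded set $S_0$. This proves $r_i^2\le c_3\varepsilon_i$.

By (4.2), all inner iterates of all stages lie within distance $r_0$ of $S_0$, so $\|x_j\|+\rho\le D$ for a constant $D>0$. A failed test therefore forces $d_j>\varepsilon_i/(2D)$. For $k_i\ge2$, inequality (3.7) now gives $(k_i\varepsilon_i)^3\le48D^2c_2^4c_3$, and (3.6) completes the proof. ∎
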